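\documentclass[12pt]{article}
\usepackage{times}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vL}{\mathcal{V}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A short proof and a correction of the regret bound\\
for online MDPs with policy iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{OMDP-PI} algorithm of Ma, Zhang and Sugiyama applies policy
iteration to a Markov decision process whose rewards change at every step.
We give a short, self-contained proof of their regret bound, with their
constants, from two elementary lemmas. The statement needs a correction.
The original proof tacitly assumes that the best policies in hindsight are
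fixed points of policy improvement, and that two parameters lie in certain
ranges. We prove the bound under these same conditions, and show by
counterexamples that it is false without them.
\end{abstract}

\section{Introduction}

In an \emph{online Markov decision process} (MDP), an agent knows the
transition probabilities but learns each reward function only after acting.
Its performance is measured by the \emph{regret}, the amount by which its
total reward falls short of that of the best fixed policy.

\citet{EKM09} obtained regret $O(\sqrt T)$ over $T$ steps by running one
expert algorithm per state. \citet{YMS09} obtained sublinear regret by
following a perturbed \emph{leader}, that is, a policy optimal for the
perturbed average of the past rewards. Later methods optimize over occupancy
measures \citep{CWX19,ZLZ22}.

\citet{MZS15} proposed the OMDP-PI algorithm, which performs one policy
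evaluation and one Lipschitz policy improvement per step. Their main result,
Theorem~1, bounds its regret by $O(T^{C_v})$, where $C_v$ is a product of two
Lipschitz constants. The proof occupies four appendices and imports three
propositions from other papers. We know of no other proof.

Our purpose is to simplify this proof. The theorem cannot be proved literally
as printed, because it is false: OMDP-PI has linear regret on some reward
sequence whenever its policy set has more than one element. We prove the
printed inequality under the hypotheses that the original argument uses,
which we make explicit.

The simplification has two sources. We compare the agent's state distribution
directly with the stationary distribution of the leader, so the average
rewards and the stability of the agent's own policies never have to be
studied. We also estimate accumulated errors rather than the error at each
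step, so each of the two recursions in the proof is solved in one line.

Section~2 fixes the notation, and Section~3 presents the algorithm and the
theorem. Section~4 contains the counterexamples, Section~5 compares the proof
with earlier arguments, and Section~6 concludes. The lemmas are proved in the
appendix.

\section{Problem definition and preliminaries}

This section recalls the setting of \citet{MZS15}.

\subsection{Online Markov decision process}

The problem is given by
\begin{itemize}
\item finite sets $S$ of states and $A$ of actions;
\item transition probabilities $p(s'|s,a)$ and an initial distribution $\mu_1$;
\item a sequence $r_1,r_2,\ldots$ of \emph{reward functions}, by which we
always mean maps $S\times A\to[0,1]$.
\end{itemize}
For a policy $\pi$, write
\[
r^\pi(s)=\sum_a\pi(a|s)r(s,a),\qquad
P^\pi(s,s')=\sum_a\pi(a|s)p(s'|s,a).
\]
Distributions are row vectors, functions on $S$ are column vectors, and
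scalars are identified with constant functions. The expected return of a
policy sequence is
\[
R(\pi_1,\ldots,\pi_T)=\sum_{t=1}^T\mu_t r_t^{\pi_t},
\qquad\text{where }\mu_{t+1}=\mu_tP^{\pi_t}.
\]
Its regret against a policy set $\Pi$ is
\[
L(T)=\sup_{\pi\in\Pi}R(\pi,\ldots,\pi)-R(\pi_1,\ldots,\pi_T).
\]

\subsection{Preliminaries}

Every $\pi\in\Pi$ is taken to be ergodic, with stationary distribution
$d_\pi>0$. Its average reward and its value function are
\[
\rho_r(\pi)=d_\pi r^\pi,\qquad
\vL_r^\pi=\sum_{i=0}^\infty\bigl((P^\pi)^ir^\pi-\rho_r(\pi)\bigr).
\]
Both are linear in $r$. The distance between two policies is
$\|\pi-\sigma\|=\max_s\|\pi(\cdot|s)-\sigma(\cdot|s)\|_1$.
For distributions $\mu,\nu$ on a finite set and a function $f$ with values in
$[0,1]$,
\begin{equation}\label{eq:tv}
|\mu f-\nu f|=|(\mu-\nu)(f-\tfrac12)|\le\tfrac12\|\mu-\nu\|_1 .
\end{equation}

\section{Online MDPs with policy iteration}

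We first describe the algorithm and then bound its regret.

\subsection{Algorithm}

A policy improvement operator $\Gamma$ assigns a policy $\Gamma(r,V)$ to each
reward function $r$ and each $V\in\mathbb R^S$. The policy set $\Pi$ is its
range. Assumptions~1 and~2 of \citet{MZS15} enter only through the following
consequence.

\begin{assumption}\label{as:lip}
There is $\xi>0$ such that, for all $r,r',V,V'$,
\[
\|\Gamma(r,V)-\Gamma(r',V')\|\le
\xi\bigl(\|r-r'\|_\infty+\|V-V'\|_\infty\bigr).
\]
\end{assumption}

OMDP-PI starts from $\hat r_0=0$ and $V_0=0$. At time $t=1,2,\ldots$ it
\begin{enumerate}
\item acts according to $\pi_t=\Gamma(\hat r_{t-1},V_{t-1})$;
\item observes $r_t$ and updates the running averages
\[
\hat r_t=\frac1t\sum_{k=1}^t r_k,\qquad
V_t=\frac1t\sum_{k=1}^t\vL_{r_k}^{\pi_k}.
\]
\end{enumerate}

\subsection{Regret analysis}

The analysis needs two more assumptions.

\begin{assumption}\label{as:mix}
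There is $\tau>0$ such that
$\|(\mu-\nu)P^\pi\|_1\le e^{-1/\tau}\|\mu-\nu\|_1$
for all $\pi\in\Pi$ and all state distributions $\mu,\nu$.
\end{assumption}

This is the mixing condition of \citet{EKM09}. Assumption~3 of \citet{MZS15}
misprints it with the absolute value inside both sums, a stronger condition
that holds only if $|S|=1$. Put
\[
\lambda=e^{-1/\tau},\qquad h=\frac1{1-\lambda},\qquad b=(1+2h)\xi .
\]
By \eqref{eq:tv}, the $i$th term of the series for $\vL_r^\pi$ has norm at most
$\lambda^i$, so
\begin{equation}\label{eq:value}
\|\vL_r^\pi\|_\infty\le h .
\end{equation}

\begin{assumption}\label{as:lead}
For each $t=1,\ldots,T$ there is a policy $\pi_t^*\in\Pi$, the leader, such that
\begin{enumerate}
\item[(i)] $\rho_{\hat r_t}(\pi_t^*)\ge\rho_{\hat r_t}(\pi)$ and
$\vL_{\hat r_t}^{\pi_t^*}(s)\ge\vL_{\hat r_t}^{\pi}(s)$
for all $\pi\in\Pi$ and $s\in S$;
\item[(ii)] $\pi_t^*=\Gamma(\hat r_t,\vL_{\hat r_t}^{\pi_t^*})$.
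\end{enumerate}
\end{assumption}

The original proof relies on both parts. Part~(i) is asserted for all reward
functions in Section~2.2 of \citet{MZS15}. Part~(ii) is not stated there, but
it is what permits the inequality
$\|\pi_t^*-\pi_{t+1}\|\le\xi\|\vL_{\hat r_t}^{\pi_t^*}-V_t\|_\infty$
in their Appendices~B and~D.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:lip}--\ref{as:lead} hold. Let $C_\pi>0$ satisfy
\begin{equation}\label{eq:Cpi}
\|\vL_r^\pi-\vL_r^\sigma\|_\infty\le C_\pi\|\pi-\sigma\|
\end{equation}
for all reward functions $r$ and all $\pi,\sigma\in\Pi$. Put $C_v=\xi C_\pi$
and $m=\min\{h,4C_\pi\}$. Then the regret of OMDP-PI satisfies
\begin{equation}\label{eq:new}
L(T)\le\frac{(1+h)\,b\,(1+C_v)^2}{2C_v}\,T^{C_v}+\frac{hmb}{2}\ln T+2h .
\end{equation}
In particular, if $\tau\ge1$ and $C_v\le1$, then
\begin{equation}\label{eq:old}
\begin{split}
L(T)\le{}&KC\xi\,T^{C_v}+(6\tau\xi K+2\tau^3)\ln T\\
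&+\bigl(6\tau\xi K+2\tau^3+2\tau^3e^{\tau+2}+4\tau\bigr),
\end{split}
\end{equation}
where $K=\frac{2-e^{-1/\tau}}{1-e^{-1/\tau}}=1+h$ and
$C=6\tau\bigl(2-C_v+\frac1{C_v}+\frac{1-C_v}{1+C_v}\bigr)$.
\end{theorem}

A constant $C_\pi$ always exists; see Appendix~\ref{app:exist}.

\begin{remark}
Inequality \eqref{eq:old} is the bound of \citet{MZS15}. Our proof gives it
with the whole second line replaced by $4\tau$. Their computation also needs
$\tau\ge1$, to replace $4\tau+2$ by $6\tau$, and $C_v\le1$, to multiply an
inequality by $1-C_v$. Neither restriction can simply be deleted from
\eqref{eq:old} (Section~\ref{sec:examples}), whereas \eqref{eq:new} holds for
all positive $\tau$ and $C_v$.
\end{remark}

For the proof, fix $\pi\in\Pi$ and split the regret at the leaders:
\begin{equation}\label{eq:split}
\begin{split}
R(\pi,\ldots,\pi)-R(\pi_1,\ldots,\pi_T)
={}&\Bigl(R(\pi,\ldots,\pi)-\sum_{t=1}^T\rho_{r_t}(\pi)\Bigr)\\
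&+\sum_{t=1}^T\bigl(\rho_{r_t}(\pi)-\rho_{r_t}(\pi_t^*)\bigr)\\
&+\Bigl(\sum_{t=1}^T\rho_{r_t}(\pi_t^*)-R(\pi_1,\ldots,\pi_T)\Bigr).
\end{split}
\end{equation}
The first lemma below says that the leaders do well, move slowly, and are
tracked by the algorithm. The second says that tracking a slow sequence earns
nearly its average rewards. They are proved in Appendices~\ref{app:lead}
and~\ref{app:mix}.

\begin{lemma}\label{lem:lead}
Under Assumptions \ref{as:lip}--\ref{as:lead}, with $\pi_0^*=\Gamma(0,0)$,
\begin{enumerate}
\item[(a)] $\sum_{t=1}^T\rho_{r_t}(\pi)\le\sum_{t=1}^T\rho_{r_t}(\pi_t^*)$
for every $\pi\in\Pi$;
\item[(b)] $\|\pi_t^*-\pi_{t-1}^*\|\le b/t$ for $1\le t\le T$;
\item[(c)] $\sum_{t=1}^T\|\pi_t-\pi_t^*\|\le b(1+C_v)^2\,T^{C_v}/C_v$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:mix}
Under Assumption~\ref{as:mix}, any two sequences $(\pi_t)$ and $(\sigma_t)$ in
$\Pi$ satisfy
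\[
\Bigl|R(\pi_1,\ldots,\pi_T)-\sum_{t=1}^T\rho_{r_t}(\sigma_t)\Bigr|
\le h+\frac{1+h}2\sum_{t=1}^T\|\pi_t-\sigma_t\|
+\frac{hm}2\sum_{t=2}^T\|\sigma_t-\sigma_{t-1}\| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first term of \eqref{eq:split} is at most $h$, by Lemma~\ref{lem:mix} with
both sequences equal to $\pi$. The second is at most $0$ by
Lemma~\ref{lem:lead}(a). For the third, use Lemma~\ref{lem:mix} with
$\sigma_t=\pi_t^*$ and insert (b), (c) and $\sum_{t=2}^T1/t\le\ln T$. This
proves \eqref{eq:new}.

It remains to compare constants when $\tau\ge1$ and $C_v\le1$. Concavity of
$1-e^{-x}$ gives $h\le\tau/(1-e^{-1})\le1.6\tau$, so $b\le4.2\tau\xi$. Hence
$2h\le4\tau$ and
\[
\frac{b(1+C_v)^2}{2C_v}\le6\tau\xi\Bigl(1+\frac1{C_v}\Bigr)\le C\xi .
\]
Finally, $\xi m\le\min\{\xi h,4\}\le2\sqrt{\xi h}$, and therefore
\[
\frac{hmb}2\le6.72\,\tau^2\sqrt{\xi h}
\le2\sqrt{6\tau\xi h\cdot2\tau^3}\le6\tau\xi K+2\tau^3 .\qedhere
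\]
\end{proof}

\section{Online MDPs without the fixed point condition}

This section explains why the statement had to be corrected. Nothing in it is
used in the proof of Theorem~\ref{thm:main}.

\subsection{Linear regret}

Assumption~\ref{as:lead} restricts the reward sequence as well as $\Gamma$.
Some restriction of this kind is unavoidable.

\begin{proposition}\label{prop:linear}
Suppose that Assumptions \ref{as:lip} and \ref{as:mix} hold and that $\Pi$ has
more than one element. Then there is a constant reward sequence on which
OMDP-PI has $\liminf_{T\to\infty}L(T)/T>0$.
\end{proposition}

\begin{proof}
Choose $\pi\in\Pi$ different from $\pi_1=\Gamma(0,0)$. Since stationary
distributions are positive, the distributions $d_\pi(s)\pi(a|s)$ and
$d_{\pi_1}(s)\pi_1(a|s)$ on $S\times A$ differ. So the indicator $r$ of some
state-action pair has $\Delta=\rho_r(\pi)-\rho_r(\pi_1)>0$.

Run the algorithm on $r_t=\eta r$, where $0<\eta\le1$. Then
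$\|\hat r_t\|_\infty\le\eta$ and $\|V_t\|_\infty\le\eta h$, so
$\|\pi_t-\pi_1\|\le\eta\xi(1+h)$ for all $t$. Apply Lemma~\ref{lem:mix} with
the unscaled reward $r$, once with both sequences equal to $\pi$, and once to
$(\pi_t)$ with $\sigma_t=\pi_1$. This gives
\[
L(T)/\eta\ge\bigl(\Delta-\tfrac12\eta\xi(1+h)^2\bigr)T-2h .
\]
The coefficient of $T$ is positive for small $\eta$.
\end{proof}

If only part (i) of Assumption~\ref{as:lead} holds and $C_v<1$, our proof still
gives \eqref{eq:new} up to a linear term proportional to the error in (ii).
This is shown at the end of Appendix~\ref{app:lead}.

\subsection{Examples}\label{sec:examples}

In all three examples $A=\{0,1\}$. The first two have a single state, so all
value functions vanish and all positive $\tau$ and $C_\pi$ are admissible.

\paragraph{The printed theorem fails for the Gibbs policy.}
Let $\Gamma(r,V)$ play action $1$ with probability $\ell(r(1)-r(0))$, where
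$\ell(x)=1/(1+e^{-x})$. This is the Gibbs operator of \citet{MZS15} with
exploration parameter $1$. As $0<\ell'\le1/4$, we can take $\xi=1$. Take
$\tau=1$, $C_\pi=1/2$ and $r_t(a)=a/2$. All the printed hypotheses hold, and
so does Assumption~\ref{as:lead}(i). The algorithm plays action $1$ with
probability at most $\ell(1/2)$, while the best policy in $\Pi$ plays it with
probability $\ell(1)$. Thus
\[
L(T)\ge\tfrac12\bigl(\ell(1)-\ell(1/2)\bigr)T>T/20,
\]
although the right side of \eqref{eq:old} is $O(\sqrt T)$.

\paragraph{The parameter ranges matter.}
Let $\Gamma(r,V)$ play action $1$ with probability $r(1)$, and let $r_t(a)=a$.
Assumptions \ref{as:lip}--\ref{as:lead} hold with $\xi=2$, and $L(T)=1$. For
fixed $T$ and $C_v$, the right side of \eqref{eq:old} tends to $0$ as
$\tau\to0$. For $C_v=3$ we have $C=-7\tau$, and it tends to $-\infty$ as
$T\to\infty$.

\paragraph{A power of $T$ is needed.}
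Let $S=\{0,1\}$, and let action $a$ lead to state $a$. Fix $0<\beta\le1/2$.
Let $\Gamma(r,V)$ play action $1$ in both states with probability $q$, the
point of $[1/4,1/2]$ nearest to $(1-\beta)/2+3\beta V(0)$. Then $\xi=6\beta$
and every $\tau$ is admissible. Since $\Pi$ does not depend on $\beta$, we have
$C_v<1$ for small $\beta$.

Take $r_t(s,a)=(1+2a-s)/3$. The policy with parameter $q$ has average reward
$(1+q)/3$ and value function $(q-s)/3$, so Assumption~\ref{as:lead} holds with
the leader $q=1/2$. The algorithm's gaps $x_t=1/2-q_t$ satisfy $x_1=\beta/2$
and $x_{t+1}=\frac\beta t\sum_{k\le t}x_k$. With $x_0=0$, and using
$1+\beta/t\ge(1+1/t)^\beta$, we get
\[
L(T)\ge\sum_{t=1}^T\frac{2x_t-x_{t-1}}3\ge\frac13\sum_{t=1}^Tx_t
=\frac\beta6\prod_{t=1}^{T-1}\Bigl(1+\frac\beta t\Bigr)\ge\frac\beta6T^\beta .
\]

\section{Comparison with previous works}

\begin{itemize}
\item The original proof \citep{MZS15}: Two of our ingredients come from its
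Appendix~D, namely the two-sided estimate \eqref{eq:sandwich} and the idea of
feeding it back through the Lipschitz conditions. That proof derives a rate
for the value error at each time, using a Taylor estimate and integral
comparisons. It converts this rate into a bound on
$\rho_{r_t}(\pi_t^*)-\rho_{r_t}(\pi_t)$ by an imported perturbation result. It
then treats mixing separately, through the slow variation of $\pi_t$ and two
integrations by parts. Here the first step is one product, the other two are
replaced by the recursion in Lemma~\ref{lem:mix}, and no outside result is
needed.

\item Mixing based arguments \citep{EKM09,ZLZ22}: Passing from returns to
average rewards, and the one-step estimate \eqref{eq:step}, go back to
\citet{EKM09}. Bounds in terms of the total movement of a policy sequence are
also known; see Theorem~7 of \citet{ZLZ22}. Lemma~\ref{lem:mix} is a variant
in which only the reference sequence has to move slowly. The test reward in
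its proof is a potential-based shaping reward in the sense of \citet{NHR99}.

\item Leader based arguments \citep{KV05,HLGS17}: Lemma~\ref{lem:lead}(a) is
the ``be the leader'' inequality of \citet{KV05}. In linear prediction over a
curved set, \citet{HLGS17} prove fast rates for following the leader when the
average loss stays away from zero. Proposition~\ref{prop:linear} exploits the
same degeneracy at zero. With one state, the Gibbs version of OMDP-PI is smooth
fictitious play, whose known guarantee is only approximate consistency
\citep{FL95}.
\end{itemize}

\section{Conclusion and future work}

Once its tacit hypotheses are stated, the regret bound for OMDP-PI follows
from one inequality about maxima and two scalar recursions. Sublinear regret
on all reward sequences is impossible with a fixed, nonconstant Lipschitz
operator. A natural next step is to extend the argument to operators that
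sharpen over time, as in vanishingly smooth fictitious play \citep{BF13}.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:lead}}\label{app:lead}

Put $W_t=\vL_{\hat r_t}^{\pi_t^*}$. Then $W_0=0$, and
$\pi_t^*=\Gamma(\hat r_t,W_t)$ for $0\le t\le T$. If real functions $f$ and
$f+g$ attain their maxima at $x$ and $y$ respectively, then
\begin{equation}\label{eq:max}
g(x)\le\max(f+g)-\max f\le g(y).
\end{equation}

(a) Apply \eqref{eq:max} on $\Pi$ with $f=(t-1)\rho_{\hat r_{t-1}}$ and
$g=\rho_{r_t}$, so that $f+g=t\rho_{\hat r_t}$, $x=\pi_{t-1}^*$ and
$y=\pi_t^*$. Summing the upper bound over $t$ gives
$\max_\pi T\rho_{\hat r_T}(\pi)\le\sum_{t=1}^T\rho_{r_t}(\pi_t^*)$, which is (a).

(b) Apply \eqref{eq:max} in the same way to the value at each state. With
$U_t=tW_t-(t-1)W_{t-1}$, it gives the pointwise inequalities
\begin{equation}\label{eq:sandwich}
\vL_{r_t}^{\pi_{t-1}^*}\le U_t\le\vL_{r_t}^{\pi_t^*}.
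\end{equation}
By \eqref{eq:value},
$\|W_t-W_{t-1}\|_\infty=\|U_t-W_{t-1}\|_\infty/t\le2h/t$. Also
$\|\hat r_t-\hat r_{t-1}\|_\infty\le1/t$. Assumption~\ref{as:lip} now gives (b).

(c) Define
\[
\delta_t=\xi\|W_{t-1}-V_{t-1}\|_\infty+\frac bt,\qquad
X_t=\frac b{C_v}+\sum_{k=1}^t\delta_k .
\]
By Assumption~\ref{as:lip} and (b), both $\pi_{t-1}^*$ and $\pi_t^*$ lie within
$\delta_t$ of $\pi_t$. So \eqref{eq:sandwich} and \eqref{eq:Cpi} give
$\|U_t-\vL_{r_t}^{\pi_t}\|_\infty\le C_\pi\delta_t$. Since
$W_t-V_t=\frac1t\sum_{k=1}^t(U_k-\vL_{r_k}^{\pi_k})$, it follows that
\[
X_{t+1}-X_t=\delta_{t+1}\le\frac{C_v}t\sum_{k=1}^t\delta_k+\frac bt
=\frac{C_v}tX_t .
\]
As $X_1=b(1+C_v)/C_v$, we conclude that
\[
\sum_{t=1}^T\|\pi_t-\pi_t^*\|\le X_T
\le X_1\prod_{t=1}^{T}\Bigl(1+\frac{C_v}t\Bigr)
\le\frac{b(1+C_v)^2}{C_v}\,T^{C_v},
\]
where each factor with $t\ge2$ was bounded by $e^{C_v/t}$. \qed

\begin{remark}
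Suppose that $C_v<1$ and that Assumption~\ref{as:lead}(ii) is weakened to
$\|\pi_t^*-\Gamma(\hat r_t,W_t)\|\le\varepsilon$. Then (a) and
\eqref{eq:sandwich} are unchanged, and the bound in (b) increases by
$2\varepsilon$. In (c), add $\varepsilon$ to $\delta_t$. The recursion becomes
$X_{t+1}\le(1+C_v/t)X_t+\varepsilon$, so $X_t-\varepsilon t/(1-C_v)$ satisfies
the old recursion with no larger initial value. Hence \eqref{eq:new} holds with
the additional term $\bigl(\frac{1+h}{2(1-C_v)}+hm\bigr)\varepsilon T$.
\end{remark}

\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

Let $\pi,\sigma\in\Pi$ and let $\mu$ be a state distribution. From
$\mu P^\pi-d_\sigma=(\mu-d_\sigma)P^\sigma+\mu(P^\pi-P^\sigma)$ we get
\begin{equation}\label{eq:step}
\|\mu P^\pi-d_\sigma\|_1\le\lambda\|\mu-d_\sigma\|_1+\|\pi-\sigma\| .
\end{equation}
We claim that
\begin{equation}\label{eq:stat}
\|d_\pi-d_\sigma\|_1\le m\|\pi-\sigma\| .
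\end{equation}
Taking $\mu=d_\pi$ in \eqref{eq:step} gives this with the constant $h$. For the
constant $4C_\pi$, let $f$ be the indicator of $\{s:d_\pi(s)>d_\sigma(s)\}$ and
consider the reward function
\[
r(s,a)=\tfrac12\Bigl(1+f(s)-\sum_{s'}p(s'|s,a)f(s')\Bigr).
\]
Every policy has average reward $1/2$, and the value series telescopes to
$\vL_r^\pi=\frac12(f-d_\pi f)$, and likewise for $\sigma$. Thus
$\|\vL_r^\pi-\vL_r^\sigma\|_\infty=\frac14\|d_\pi-d_\sigma\|_1$, and
\eqref{eq:Cpi} completes the proof of \eqref{eq:stat}.

Now let $u_t=\|\mu_t-d_{\sigma_t}\|_1$. By \eqref{eq:step} and \eqref{eq:stat},
\[
u_{t+1}\le\lambda u_t+\|\pi_t-\sigma_t\|+m\|\sigma_{t+1}-\sigma_t\| .
\]
Sum over $t<T$, add $u_1\le2$, and rearrange to obtain
\[
\sum_{t=1}^Tu_t\le h\Bigl(2+\sum_{t=1}^T\|\pi_t-\sigma_t\|
+m\sum_{t=2}^T\|\sigma_t-\sigma_{t-1}\|\Bigr).
\]
By \eqref{eq:tv}, used once on $S$ and once on $A$,
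\[
|\mu_tr_t^{\pi_t}-\rho_{r_t}(\sigma_t)|
\le\tfrac12u_t+\tfrac12\|\pi_t-\sigma_t\| .
\]
Summing over $t$ proves the lemma. \qed

\section{Proof of the existence of $C_\pi$}\label{app:exist}

Let $v=\vL_r^\pi-\vL_r^\sigma$ and
$g=r^\pi-r^\sigma+(P^\pi-P^\sigma)\vL_r^\pi$. By \eqref{eq:value},
$\|g\|_\infty\le(1+h)\|\pi-\sigma\|$. The Bellman equation
$\vL_r^\pi=r^\pi-\rho_r(\pi)+P^\pi\vL_r^\pi$ and its analogue for $\sigma$ show
that $v-P^\sigma v-g$ is constant. Multiplying by $d_\sigma$ shows that the
constant is $-d_\sigma g$. Hence
\[
v-d_\sigma v=\sum_{i=0}^\infty\bigl((P^\sigma)^ig-d_\sigma g\bigr),
\]
which has norm at most $2h\|g\|_\infty$. Since
$d_\pi\vL_r^\pi=d_\sigma\vL_r^\sigma=0$, inequality \eqref{eq:step} with
$\mu=d_\pi$ gives
$|d_\sigma v|=|(d_\sigma-d_\pi)\vL_r^\pi|\le h^2\|\pi-\sigma\|$.
So \eqref{eq:Cpi} holds with $C_\pi=2h(1+h)+h^2$. \qed

\end{document}
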